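\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mW}{\mathsf{W}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\mV}{\mathsf{V}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
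\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\fail}{fail}
\DeclareMathOperator{\aff}{aff}

\title{Weighted sparsity regularization recovers most sparse sources for every matrix in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The forward matrices of inverse source problems typically violate the usual criteria for sparse recovery. Elvetun and Nielsen showed that weighted $\ell^1$-minimization nevertheless recovers a single source whenever no two columns are parallel, and asked whether linear independence also suffices for several sources. We prove that it does for most supports. If any $k$ of the $n$ columns of a real matrix are linearly independent, then there are fixed positive weights such that, for all but a fraction $O(s^2\log^2(en/k)/k)$ of the supports of size $s$, weighted basis pursuit recovers every vector with that support exactly. Nothing is assumed about coherence, conditioning, separation, signs or magnitudes, and the weights do not depend on the data. Neither the exponent of $s$ nor that of the logarithm can be lowered. The weights are obtained from a topological existence argument, based on Morse theory for an entropy function. We apply the result to point sources in an elliptic PDE observed by finitely many boundary sensors.
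\end{abstract}

\noindent {\bf 2020 Mathematics Subject Classification:} 35R30, 52B05, 65F22, 94A12. \\

\noindent {\bf Keywords:} Weighted basis pursuit, inverse source problems, spark, neighborly polytopes, Morse theory.

\section{Introduction}
Suppose that a few sources and sinks are to be located from boundary recordings $b_1,\ldots,b_m$ by solving
\begin{equation}\label{eq:pde1}
 \min_{\vx,u}\left\{\frac12\sum_{i=1}^m (u(\xi_i)-b_i)^2+\alpha\sum_{j=1}^n w_j|x_j|\right\}
\end{equation}
subject to
\begin{equation}\label{eq:pde2}
 -\Delta u+\epsilon u=\sum_{j=1}^n x_j\delta_{z_j}\quad\mbox{in }\Omega,\qquad
 \frac{\partial u}{\partial\mathbf{n}}=0\quad\mbox{on }\partial\Omega .
\end{equation}
The points $z_j\in\Omega$ are the candidate positions, $\xi_i\in\partial\Omega$ are the sensors, and the weights $w_j>0$ are at our disposal. The map from $\vx$ to the recordings is a matrix $\mA\in\R^{m\times n}$. It has a large null space, and its columns are often close to being parallel.

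Elvetun and Nielsen \cite{EN} proposed the weights $w_j=\|\mP\ve_j\|_2$, where $\mP=\mA^\dagger\mA$. They proved that every $1$-sparse source is then recovered in the limit $\alpha\to0$. Their theorem has an unusual feature: it holds for \emph{every} matrix without parallel columns, so the hypothesis is purely algebraic. In \cite[Remark 4.5]{EN} they ask whether an algebraic hypothesis can also secure the recovery of $s$-sparse sources. Their later results on several sources require more, for example that the projections $\mP\ve_j$ involved have disjoint supports \cite{EN2}. How to design the weights from the properties of $\mA$ is raised as an open question in \cite{ENS}.

The general guarantees of compressed sensing rest on quantitative hypotheses. All sparse vectors are recovered if the coherence is small \cite{DE} or the restricted isometry property holds \cite{CT}. Most sparse vectors are recovered under milder bounds on the coherence and the norm \cite{CP,Tr}, or if the matrix is random \cite{DT}. For highly correlated columns there are results which assume separated sources and decaying correlations \cite{BLPF}. Weights adapted to the matrix are constructed in \cite{JN,KKMR}, provided that some rescaling of the columns satisfies a condition of this quantitative kind.

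The closest result we know of for arbitrary matrices is due to Chandrasekaran, Meka and Stavropoulos \cite{CMS}. For a random support they obtain, in polynomial time, a bound on the prediction error $\|\mA(\hat\vx-\vx^*)\|_2$, using a non-diagonal change of basis. Such a bound does not identify the source: with exact data, every solution of $\mA\vx=\vb$ satisfies it.

We prove that linear independence alone is enough. If any $k$ columns of $\mA$ are linearly independent, then one fixed choice of weights gives exact recovery on all but a fraction
\begin{equation}\label{eq:rate}
 C\,\frac{s^2\log^2(en/k)}{k}
\end{equation}
of the supports of size $s$, where $C$ is an absolute constant (Theorem \ref{thm:main}). Thus every $m\times n$ matrix in general position, however badly conditioned, becomes a sparse recovery matrix for typical supports of size $o(\sqrt m/\log n)$ once its columns are rescaled. Both exponents in \eqref{eq:rate} are optimal. The theorem asserts existence, and we do not have a polynomial-time method for finding the weights. Once they are known, each reconstruction is a single linear program.

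Section \ref{sec:prelim} shows that \eqref{eq:pde1}--\eqref{eq:pde2} satisfies our hypothesis. Section \ref{sec:motivation} explains why new weights are needed and outlines the proof, which is given in Section \ref{sec:analysis}. The lower bounds are proved in Section \ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}
Let $\Omega$ be a bounded, connected Lipschitz domain in $\R^2$ or $\R^3$, let $\epsilon>0$, and let $z_1,\ldots,z_n\in\Omega$ be distinct. We denote by $u_j$ the solution of \eqref{eq:pde2} with $\vx=\ve_j$. It is the sum of a fundamental solution centered at $z_j$ and an $H^1$-function which corrects the Neumann data. The sensors are placed on a nonempty, connected, relatively open and real analytic part $\Gamma$ of $\partial\Omega$, e.g., a short piece of one side of a square. The forward matrix is
\begin{equation}\label{eq:forward}
 \mA=[u_j(\xi_i)]\in\R^{m\times n},\qquad m\le n .
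\end{equation}

\begin{lemma}\label{lem:pde}
For almost every $(\xi_1,\ldots,\xi_m)\in\Gamma^m$, any $m$ columns of \eqref{eq:forward} are linearly independent.
\end{lemma}
\begin{proof}
Each $u_j$ is real analytic in $\Omega\setminus\{z_j\}$ and up to $\Gamma$, see \cite[Chapter 6]{Mo}. (For flat $\Gamma$, use even reflection.) If $u=\sum_jx_ju_j$ vanishes on $\Gamma$, then it has zero Cauchy data there, and hence it vanishes on the connected set $\Omega\setminus\{z_1,\ldots,z_n\}$. The singularities at the points $z_j$ force $\vx=0$. So the functions $u_j|_\Gamma$ are linearly independent. Each $m\times m$ minor of $\mA$ is therefore an analytic function on $\Gamma^m$ which is not identically zero, and its zero set has measure zero.
\end{proof}

This is the only property of the PDE that we use. We write $[n]=\{1,\ldots,n\}$, and $\vx_S$ is the vector which agrees with $\vx$ on $S$ and is zero elsewhere. Homology means singular homology with coefficients in $\mathbb{Z}_2$. Two classical results will be needed.

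\begin{itemize}
\item \textbf{Morse theory} \cite[Section 3]{Mi}. Let $f$ be a smooth function, with only nondegenerate critical points, on a manifold without boundary. If $c$ is a regular value and $\{f\le c\}$ is compact, then this set is homotopy equivalent to a CW complex with one $i$-cell for each of its critical points of index $i$.
\item \textbf{Pajor's lemma} \cite{Pa}. Let $R$ be a finite set. A family $\mathcal{F}\subset\{-1,1\}^R$ shatters at least $|\mathcal{F}|$ subsets of $R$. Here $T\subset R$ is \emph{shattered} if every element of $\{-1,1\}^T$ is the restriction of a member of $\mathcal{F}$.
\end{itemize}

\section{Motivation}\label{sec:motivation}
The weights $\|\mP\ve_j\|_2$ can fail for nearly all pairs of sources, even when the columns are in general position. Let $k\ge2$ and $n\ge k+6$. Take $n-k$ unit vectors in a plane in $\R^k$ which, together with their negatives, form a regular polygon. Perturb them generically by at most $1/\rho$, collect them in a matrix $\mA_1$, and put $\mA=[\rho\mathsf{I}\ \ \mA_1]$. As $\rho\to\infty$, the columns of $\mA_1$ get the weights $(1+o(1))/\rho$. For any two of the unit vectors, either the sum or the difference has length at most $\sqrt2$, and is therefore a combination of vertices of the polygon with $\ell^1$-norm at most $3/2$. The first $k$ columns correct the perturbation at the cost $O(\rho^{-2})$. This gives a competitor of weighted norm at most $(3/2+o(1))/\rho$, whereas the true source has weighted norm $(2+o(1))/\rho$. Hence, for large $\rho$, recovery succeeds on at most a fraction $2k/n$ of the supports of size two.

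We will instead let $w_j$ be, essentially, the width of a convex set $Y$ in the direction of the $j$th column. A dual certificate for a signed support is available if the corresponding signed columns, regarded as linear functionals, attain their maxima over $Y$ at one and the same point. The task is to find a set $Y$, not a single point, for which this happens for most supports.

The outline is as follows. For each polytope $Y$ in a suitable family, the sets of columns with a common maximizer give a high-dimensional sphere in the simplex of probability vectors on the signed columns. An entropy estimate shows that this sphere can be filled in by probability vectors whose random samples almost always have a common maximizer. For topological reasons, the filling of one of the spheres must contain the uniform distribution.

Filling a family of cycles simplex by simplex is a method which we take from Gromov's proof of the topological overlap theorem \cite{Gr}. Deducing the vanishing of homology from a bound on Morse indices goes back to Andreotti and Frankel \cite{AF}. The use of entropy to control correlations in all but a few directions is in the spirit of Eldan \cite{El}.

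\section{Analysis}\label{sec:analysis}
Let $\mA\in\R^{m\times n}$. A \emph{weight matrix} is a matrix $\mW=\mathrm{diag}(w_1,\ldots,w_n)$ with all $w_j>0$. In Euclidean form, \eqref{eq:pde1}--\eqref{eq:pde2} becomes
\begin{itemize}
\item \textbf{Problem 0:}
\[
 \min_{\vx\in\R^n}\left\{\frac12\|\mA\vx-\vb\|_2^2+\alpha\|\mW\vx\|_1\right\}.
\]
\end{itemize}

\subsection{Weighted basis pursuit}
With exact data $\vb=\mA\vx^*$, the limit $\alpha\to0$ leads to
\begin{itemize}
\item \textbf{Problem I:}
\[
 \min_{\vx\in\R^n}\|\mW\vx\|_1\quad\mbox{subject to}\quad\mA\vx=\mA\vx^* .
\]
\end{itemize}
We call $S\subset[n]$ \emph{recoverable} if every $\vx^*$ with $\supp\vx^*\subset S$ is the unique solution of Problem I. This is equivalent to the null space property
\begin{equation}\label{eq:nsp}
 \sum_{l\in S}w_l|h_l|<\sum_{l\notin S}w_l|h_l|\qquad\mbox{for all }\vh\in\cN(\mA)\setminus\{0\},
\end{equation}
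see \cite[Theorem 4.4]{FR}, applied to $\mA\mW^{-1}$. Let $\fail_s(\mA,\mW)$ be the fraction of the $s$-element subsets of $[n]$ which are not recoverable. Subsets of recoverable sets are recoverable, so this fraction is nondecreasing in $s$.

\begin{assumption}\label{ass}
For some $k$ with $2\le k\le n$, any $k$ columns of $\mA$ are linearly independent.
\end{assumption}

\noindent For $k=2$ this is the assumption made in \cite{EN}.

We say that some vectors have a \emph{common maximizer} in a compact set $Y\subset\R^d$ if one point of $Y$ maximizes $\vy\mapsto\langle\vv,\vy\rangle$ over $Y$ for each of these vectors $\vv$. The following proposition is the core of the paper. It is proved in Subsections \ref{sub:morse} and \ref{sub:fill}.

\begin{proposition}\label{prop:core}
Let $n\ge d\ge2$, $K\ge1$ and $\va_1,\ldots,\va_n\in\R^d$. There is a compact convex set $Y\subset\R^d$, containing more than one point, with the following property. If $j_1,\ldots,j_K\in[n]$ and $\sigma_1,\ldots,\sigma_K\in\{-1,1\}$ are independent and uniformly distributed, then $\sigma_1\va_{j_1},\ldots,\sigma_K\va_{j_K}$ have a common maximizer in $Y$ with probability at least $1-\varepsilon_0$, where
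\[
 \varepsilon_0=\frac{8K^2}{d-1}\left(1+\log\Big(1+\frac{4n}{d-1}\Big)\right)^2 .
\]
\end{proposition}

\begin{theorem}[Exact recovery of most sparse sources]\label{thm:main}
There is an absolute constant $C$ such that the following holds. If $\mA$ satisfies Assumption \ref{ass} and $1\le s\le n$, then there is a weight matrix $\mW$ for which every one-element set is recoverable and
\[
 \fail_s(\mA,\mW)\le C\,\frac{s^2\log^2(en/k)}{k}.
\]
\end{theorem}
\begin{proof}
We take $C=2\cdot10^5$. By \cite[Theorem 4.2]{EN}, the weights $\|\mP\ve_l\|_2$ are positive and make all one-element sets recoverable. This proves the theorem if $k<100s^2$, so assume that $k\ge100s^2$. Put
\[
 d=\lfloor k/2\rfloor,\qquad K=4(s+1).
\]
Then $d-1\ge k/3$ and $K\le8s\le n/2$. For a generic $\mB\in\R^{d\times m}$, any $d$ of the vectors $\va_l=\mB\mA\ve_l$ are linearly independent. Let $Y$ be the set which Proposition \ref{prop:core} provides for these vectors. Since $1+\log(13n/k)\le4\log(en/k)$,
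\begin{equation}\label{eq:eps0}
 \varepsilon_0\le25000\,\frac{s^2\log^2(en/k)}{k}.
\end{equation}
Define the widths
\[
 \omega_l=\max_{\vy,\vy'\in Y}\langle\va_l,\vy-\vy'\rangle\ge0 .
\]
A nonzero vector is orthogonal to at most $d-1$ of the $\va_l$. As $Y$ is not a single point, at most $d-1$ widths vanish.

\medskip\noindent\textit{Step 1: All sign patterns.}
Call $T\subset[n]$ \emph{free} if, for every $\sigma\in\{-1,1\}^T$, the vectors $\sigma_l\va_l$, $l\in T$, have a common maximizer in $Y$. Subsets of free sets are free. Let $\beta$ be the fraction of the $(s+1)$-element sets which are not free. We claim that $\beta\le2\varepsilon_0$.

Draw indices and signs as in Proposition \ref{prop:core}, and put $R=\{j_1,\ldots,j_K\}$. Let $\mathcal{F}_R$ consist of those $\sigma\in\{-1,1\}^R$ for which the vectors $\sigma_l\va_l$, $l\in R$, have a common maximizer. Given the indices, the signs drawn at their first occurrences form a uniformly distributed element of $\{-1,1\}^R$. Hence $\E[2^{-|R|}|\mathcal{F}_R|]\ge1-\varepsilon_0$. Every set shattered by $\mathcal{F}_R$ is free. By Pajor's lemma, a uniformly chosen subset $T$ of $R$ is therefore free with probability at least $1-\varepsilon_0$.

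Given its size, $T$ is uniformly distributed among the subsets of $[n]$ of that size. Consequently $\varepsilon_0\ge\beta\Pr(|T|\ge s+1)$. Whatever the previous draws, each draw gives a new index with probability at least $1/2$, and a new index is put in $T$ with probability $1/2$. So $|T|$ stochastically dominates a binomial variable with parameters $4(s+1)$ and $1/4$. The mean $s+1$ of this variable is an integer and hence a median \cite{KB}. Thus $\Pr(|T|\ge s+1)\ge1/2$, which proves the claim.

\medskip\noindent\textit{Step 2: Strict inequality.}
Suppose that $T=S\cup\{j\}$ is free, where $j\notin S$ and $\omega_j>0$. We show that \eqref{eq:nsp} holds with $\omega_l$ in place of $w_l$.

For $\sigma\in\{-1,1\}^T$, let $\vy_\sigma$ be a common maximizer and put $\vc_\sigma=\vy_\sigma-\vy_{-\sigma}$. Then
\[
 |\langle\va_l,\vc_\sigma\rangle|\le\omega_l\quad(l\in[n]),\qquad
 \langle\va_l,\vc_\sigma\rangle=\sigma_l\omega_l\quad(l\in T).
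\]
Let $\vh\in\cN(\mA)\setminus\{0\}$, and choose signs on $S$ such that $\sigma_lh_l=|h_l|$. The two choices $\sigma_j=\pm1$ give vectors $\vc^+$ and $\vc^-$, which are different because $\omega_j>0$. At most $d-1$ of the $\va_l$ are orthogonal to $\vc^+-\vc^-$, while $\vh$ has more than $k$ nonzero entries. So there is an index $i$ with $h_i\ne0$ and $\langle\va_i,\vc^+\rangle\ne\langle\va_i,\vc^-\rangle$. Necessarily $i\notin S$, and the midpoint $\vc=(\vc^++\vc^-)/2$ satisfies $|\langle\va_i,\vc\rangle|<\omega_i$. Since $\sum_lh_l\va_l=0$,
\[
 \sum_{l\in S}\omega_l|h_l|=\sum_{l\in S}h_l\langle\va_l,\vc\rangle
 =-\sum_{l\notin S}h_l\langle\va_l,\vc\rangle<\sum_{l\notin S}\omega_l|h_l| .
\]

\noindent\textit{Step 3: The weights.}
Choose an $s$-element set $S$ and then $j\notin S$, both uniformly. For each $S$, at least $n-s-d\ge n/4$ of the choices of $j$ have $\omega_j>0$. If $S$ violates \eqref{eq:nsp} for the widths, then by Step 2 none of these choices gives a free set. The fraction of such $S$ is thus at most $4\beta\le8\varepsilon_0$. Finally, put
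\[
 w_l=\omega_l+\theta\|\mP\ve_l\|_2,\qquad\theta>0 .
\]
The unit sphere of $\cN(\mA)$ is compact. So, for small $\theta$, every $S$ which satisfies \eqref{eq:nsp} for the widths also satisfies it for the $w_l$, and the bound follows from \eqref{eq:eps0}.

The width is a seminorm of $\va_l$. Hence $\omega_j|h_j|\le\sum_{l\ne j}\omega_l|h_l|$ for all $j$ and all $\vh\in\cN(\mA)$. Adding the strict inequality for the weights $\theta\|\mP\ve_l\|_2$ shows that every one-element set is recoverable.
\end{proof}

\subsection{Entropy and vanishing homology}\label{sub:morse}
Fix positive integers $N$, $K$ and $r$. Let $\cP\subset\R^N$ be the simplex of probability vectors, and let $\cP_J$ be the face which consists of those supported in $J\subset[N]$. By a \emph{complex} we mean a family $\Sigma$ of subsets of $[N]$ which is closed under taking subsets. For $\vp\in\cP$, define
\[
 g_\Sigma(\vp)=\Pr\big(\{X_1,\ldots,X_K\}\notin\Sigma\big),
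\]
where $X_1,\ldots,X_K$ are independent with distribution $\vp$. This is a polynomial in $\vp$, and it vanishes if $\supp\vp\in\Sigma$.

We use a truncated version of the entropy. With $\ell=r/2$, put
\[
 H(\vp)=\sum_{j=1}^N\varphi(p_j),\qquad
 \varphi(t)=t\log\Big(1+\frac1{\ell t}\Big)+\frac1\ell\log(1+\ell t),\qquad\varphi(0)=0 .
\]
Then $\varphi''(t)=-1/(t(1+\ell t))$, and concavity gives
\[
 0<H(\vp)\le N\varphi(1/N)\le L:=1+\log(1+2N/r).
\]
Set $\lambda=8K^2L/r$ and
\[
 U(\Sigma,J)=\{\vp\in\cP_J:\ g_\Sigma(\vp)<\lambda H(\vp)\}.
\]
This set grows with $\Sigma$ and with $J$, and it contains every $\vp\in\cP_J$ with $\supp\vp\in\Sigma$. Moreover,
\begin{equation}\label{eq:gsmall}
 g_\Sigma<\lambda L=\frac{8K^2L^2}{r}\qquad\mbox{on }U(\Sigma,J).
\end{equation}

\begin{lemma}\label{lem:morse}
For every complex $\Sigma$ and every $J$, each cycle of dimension at least $r$ in $U(\Sigma,J)$ is a boundary in $U(\Sigma,J)$.
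\end{lemma}
\begin{proof}
We may assume that $|J|\ge2$. Write $U=U(\Sigma,J)$ and $f=g_\Sigma-\lambda H$. The function $f$ is continuous on $\cP_J$ and smooth on its relative interior $\cP_J^\circ$.

\medskip\noindent\textit{The Hessian.}
Let $\vp\in U\cap\cP_J^\circ$. We show that $D^2f(\vp)$ is not negative definite on any $r$-dimensional space of tangent vectors. A tangent vector has the form $(p_j\psi(j))_{j\in J}$ with $\E\psi(X_1)=0$. In the given space, choose a basis $\vh_1,\ldots,\vh_r$ whose functions $\psi_1,\ldots,\psi_r$ are orthonormal in $L^2(\vp)$.

Let $\chi$ be the indicator of the event $\{X_1,\ldots,X_K\}\notin\Sigma$. Differentiating
\[
 g_\Sigma(\vp+t\vh_\mu)=\E\Big[\chi\prod_{i=1}^K\big(1+t\psi_\mu(X_i)\big)\Big]
\]
twice and summing over $\mu$, we get
\[
 \sum_{\mu=1}^rD^2g_\Sigma(\vp)[\vh_\mu,\vh_\mu]=\E[\chi\Xi],\qquad
 \Xi=2\sum_{\mu=1}^r\sum_{i<i'}\psi_\mu(X_i)\psi_\mu(X_{i'}).
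\]
The products in this double sum are orthonormal, so $\E\Xi^2=2rK(K-1)$. By the Cauchy--Schwarz inequality and \eqref{eq:gsmall},
\begin{equation}\label{eq:hessg}
 |\E[\chi\Xi]|\le K\sqrt{2r\,g_\Sigma(\vp)}<K\sqrt{2r\lambda L}=\frac{\lambda r}{2}.
\end{equation}
Next, put $\theta_j=p_j\sum_\mu\psi_\mu(j)^2$. These numbers are the diagonal entries of an orthogonal projection of rank $r$, so $0\le\theta_j\le1$ and $\sum_j\theta_j=r$. Therefore
\begin{equation}\label{eq:hessH}
 -\sum_{\mu=1}^rD^2H(\vp)[\vh_\mu,\vh_\mu]=\sum_{j\in J}\frac{\theta_j}{1+\ell p_j}
 \ge\sum_{j\in J}\theta_j(1-\ell p_j)\ge r-\ell=\frac r2 .
\end{equation}
Together, \eqref{eq:hessg} and \eqref{eq:hessH} give $\sum_\mu D^2f(\vp)[\vh_\mu,\vh_\mu]>0$, as required.

\medskip\noindent\textit{The cycles.}
Let $Z$ be a cycle of dimension at least $r$ in $U$. Its support is compact, and $U$ is open in $\cP_J$. By moving $Z$ slightly towards the barycenter of $\cP_J$, which is a homotopy within $U$, we may assume that it lies in $U\cap\cP_J^\circ$. On $\cP_J^\circ$, consider
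\[
 \tilde f(\vp)=f(\vp)-\eta\sum_{j\in J}\log p_j+\sum_{j\in J}\eta_jp_j ,
\]
where $\eta$ and the $\eta_j$ are positive and so small that $\tilde f<0$ on the support of $Z$. By Sard's theorem, the $\eta_j$ can be chosen such that all critical points of $\tilde f$ are nondegenerate. Take a regular value $c<0$ for which $M=\{\tilde f\le c\}$ contains the support of $Z$. The set $M$ is compact, since $\tilde f\to\infty$ at the boundary of $\cP_J$, and $M\subset U$, since $\tilde f\ge f$. As $\tilde f-f$ is convex, every critical point in $M$ has index less than $r$. Hence $M$ is homotopy equivalent to a CW complex of dimension less than $r$, and $Z$ is a boundary in $M$.
\end{proof}

\subsection{Existence of common maximizers}\label{sub:fill}
\begin{proof}[Proof of Proposition \ref{prop:core}]
Let $N=2n\ge d+2$ and $r=d-1$, so that $\lambda L=\varepsilon_0$. List the vectors $\pm\va_j$ as $\vv_1,\ldots,\vv_N$. Let $\mV$ be the matrix with these columns, and let $\bar\vp=(1/N,\ldots,1/N)$. We will only use that $\mV\bar\vp=0$. We must find $Y$ and a complex $\Sigma$ such that
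\begin{equation}\label{eq:goal}
\begin{gathered}
 g_\Sigma(\bar\vp)\le\varepsilon_0,\quad\mbox{and}\\
 \{\vv_j\}_{j\in T}\mbox{ have a common maximizer in $Y$ for each }T\in\Sigma .
\end{gathered}
\end{equation}

\noindent\textit{Step 1: General position.}
We may assume that any $d$ of the $\vv_j$ are linearly independent. Indeed, on the linear space of matrices with $\mV\bar\vp=0$, each $d\times d$ minor is a nonzero polynomial. So $\mV$ is a limit of matrices $\mV_\nu$ in this space whose maximal minors are all nonzero. Suppose that $Y_\nu$ and $\Sigma_\nu$ satisfy \eqref{eq:goal} for $\mV_\nu$. After a translation and a dilation, $Y_\nu$ contains $0$ and has diameter $1$. Along a subsequence, $\Sigma_\nu$ is constant and, by Blaschke's selection theorem, $Y_\nu$ converges in the Hausdorff metric to a compact convex set $Y$ of diameter $1$. Limit points of common maximizers are common maximizers, so \eqref{eq:goal} holds for $\mV$.

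\medskip\noindent\textit{Step 2: A family of spheres.}
The polytope
\[
 \cQ=\{\vq\in\cP:\ \mV\vq=0\}
\]
has dimension $N-1-d\ge1$. It contains $\bar\vp$, and its relative boundary consists of the points of $\cQ$ which have a zero coordinate. Let $\Ball$ be the closed unit ball in $\R^d$. For $\vq\in\cQ$ and $\vy\in\partial\Ball$, put
\[
 h(\vq,\vy)=\max_jq_j\langle\vv_j,\vy\rangle .
\]
By Step 1, the vectors $\vv_j$ with $q_j>0$ span $\R^d$. The numbers $q_j\langle\vv_j,\vy\rangle$ are therefore not all zero, and their sum is zero. Hence $h>0$.

Fix $\eta\in(0,1)$, and let $\vp(\vq,\vy)$ be the probability vector with entries proportional to
\[
 \max\big\{0,\ q_j\langle\vv_j,\vy\rangle-(1-\eta)h(\vq,\vy)\big\}.
\]
It depends continuously on $(\vq,\vy)$, and
\begin{equation}\label{eq:supp}
 p_j(\vq,\vy)>0\quad\Longrightarrow\quad q_j>0\ \mbox{ and }\ \langle\vv_j,\vy\rangle>0 .
\end{equation}
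Define the continuous map $\Psi:\cQ\times\Ball\to\cP$ by
\[
 \Psi(\vq,t\vy)=(1-t)\vq+t\,\vp(\vq,\vy),\qquad0\le t\le1,\quad\vy\in\partial\Ball .
\]
By \eqref{eq:supp}, the values of $\Psi(\vq,\cdot)$ are supported in $\supp\vq$.

\medskip\noindent\textit{Step 3: The boundary surrounds $\bar\vp$.}
The map
\[
 \Lambda(\vq,\vy)=\vq+\mV^T(\mV\mV^T)^{-1}\vy
\]
is an affine bijection from $\aff\cQ\times\R^d$ onto the affine hull $\aff\cP$. It sends the interior point $(\bar\vp,0)$ of $\cQ\times\Ball$ to $\bar\vp$. On the sphere $\partial(\cQ\times\Ball)$, the linear homotopy between $\Psi$ and $\Lambda$ avoids $\bar\vp$. To see this, note that for $\vy\ne0$ both $\langle\vy,\mV\Psi(\vq,\vy)\rangle$ and $\langle\vy,\mV\Lambda(\vq,\vy)\rangle$ are positive, the former by \eqref{eq:supp}, while $\mV\bar\vp=0$. For $\vy=0$ both maps equal $\vq$, which then has a zero coordinate. We conclude that
\begin{equation}\label{eq:essential}
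 \Psi_\#\,\partial(\cQ\times\Ball)\ \mbox{ is not a boundary in }\ \aff\cP\setminus\{\bar\vp\}.
\end{equation}
Here and below, $\cQ$ and $\Ball$ also denote their fundamental chains, $\times$ is the cross product of chains, and $\Psi_\#$ is the induced chain map.

\medskip\noindent\textit{Step 4: Filling.}
Triangulate $\cQ$ by simplices of diameter less than $\eta$, and order the vertices, so that the simplices become singular simplices. For each closed simplex $\tau$, let $J_\tau=\bigcup_{\vq\in\tau}\supp\vq$, and let $\Sigma_\tau$ consist of all subsets of the sets
\[
 \supp\vp(\vq,\vy),\qquad\vq\in\tau,\quad\vy\in\partial\Ball .
\]
Put $U_\tau=U(\Sigma_\tau,J_\tau)$. If $\tau'$ is a face of $\tau$, then $U_{\tau'}\subset U_\tau$. We claim that $\bar\vp\in U_\tau$ for some $\tau$.

Define the chains
\[
 Z(\tau)=\Psi_\#(\tau\times\partial\Ball),\qquad D(\tau)=\Psi_\#(\tau\times\Ball).
\]
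These assignments, and the two below, are extended linearly to sums of simplices. The chain $Z(\tau)$ lies in $U_\tau$ and has dimension $\dim\tau+r$. The chain $D(\tau)$ lies in $\cP_{J_\tau}$. Modulo $2$,
\[
 \partial Z(\tau)=Z(\partial\tau),\qquad\partial D(\tau)=Z(\tau)+D(\partial\tau).
\]
By induction on $\dim\tau$, we construct chains $F(\tau)$ in $U_\tau$ and $G(\tau)$ in $\cP_{J_\tau}$ with
\begin{equation}\label{eq:fill}
 \partial F(\tau)=Z(\tau)+F(\partial\tau),\qquad
 \partial G(\tau)=F(\tau)+D(\tau)+G(\partial\tau).
\end{equation}
(For a vertex, $\partial\tau=0$.) Assume that this has been done for the proper faces of $\tau$. The chain $Z(\tau)+F(\partial\tau)$ lies in $U_\tau$, and its boundary is $Z(\partial\tau)+Z(\partial\tau)=0$. Its dimension is at least $r$, so Lemma \ref{lem:morse} provides $F(\tau)$. The right-hand side of the second equation is now a cycle of positive dimension in the convex set $\cP_{J_\tau}$, and this provides $G(\tau)$.

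From \eqref{eq:fill} we obtain
\[
 \partial\big(F(\cQ)+G(\partial\cQ)\big)=Z(\cQ)+D(\partial\cQ)=\Psi_\#\,\partial(\cQ\times\Ball).
\]
By \eqref{eq:essential}, the support of $F(\cQ)+G(\partial\cQ)$ contains $\bar\vp$. Each simplex $\tau$ of $\partial\cQ$ lies in a facet of $\cQ$, so $J_\tau\ne[N]$, and $G(\tau)$ avoids $\bar\vp$. Thus $\bar\vp$ lies in the support of some $F(\tau)$, and the claim follows. By \eqref{eq:gsmall}, this simplex satisfies $g_{\Sigma_\tau}(\bar\vp)<\varepsilon_0$.

\medskip\noindent\textit{Step 5: The limit $\eta\to0$.}
Along a sequence $\eta\to0$, the simplices found in Step 4 shrink to a point $\vq^*\in\cQ$, and their complexes are all equal to one complex $\Sigma$. Put
\[
 Y=\{\vy\in\R^d:\ q_j^*\langle\vv_j,\vy\rangle\le1\mbox{ for all }j\}.
\]
This convex set is a neighborhood of $0$, and it is compact because $h(\vq^*,\cdot)>0$ on $\partial\Ball$. Let $T\in\Sigma$. For each $\eta$ in the sequence there are $\vq\in\tau$ and $\vy\in\partial\Ball$ such that $q_j\langle\vv_j,\vy\rangle>(1-\eta)h(\vq,\vy)$ for all $j\in T$. Passing to a limit, we find $\vy^*\in\partial\Ball$ with
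\[
 q_j^*\langle\vv_j,\vy^*\rangle=h(\vq^*,\vy^*)>0\qquad\mbox{for all }j\in T .
\]
Then $\vy^*/h(\vq^*,\vy^*)$ is a common maximizer of $\{\vv_j\}_{j\in T}$ in $Y$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{The regularized problem and noisy data}
Exact recovery implies linear convergence for Problem 0, cf.\ \cite{GHS}. We state the consequence for the PDE and include the short, standard argument. It applies to every matrix which satisfies Assumption \ref{ass}, with $k$ in place of $m$.

\begin{corollary}\label{cor:pde}
Let $z_1,\ldots,z_n\in\Omega$ be any distinct points, $2\le m\le n$ and $1\le s\le n$. For almost every placement of $m$ sensors on $\Gamma$, there are weights and a constant $C_1$ such that all but a fraction $Cs^2\log^2(en/m)/m$ of the $s$-element sets $S$ have the following property. If $\supp\vx^*\subset S$, $\|\vb-\mA\vx^*\|_2\le\delta$ and $\alpha>0$, then every solution $\vx_\alpha$ of \eqref{eq:pde1}--\eqref{eq:pde2} satisfies
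\[
 \|\vx_\alpha-\vx^*\|_2\le C_1\left(\alpha+\delta^2/\alpha\right).
\]
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:pde} and Theorem \ref{thm:main} with $k=m$, and let $S$ be recoverable. By \eqref{eq:nsp} and compactness of the unit sphere, there are $c_0,C_0>0$ with
\[
 c_0\|\vh\|_2\le\|\mW\vh_{S^c}\|_1-\|\mW\vh_S\|_1+C_0\|\mA\vh\|_2\qquad\mbox{for all }\vh\in\R^n .
\]
Take $\vh=\vx_\alpha-\vx^*$ and $\rho=\|\mA\vx_\alpha-\vb\|_2$. Comparing the costs of $\vx_\alpha$ and $\vx^*$ gives $\|\mW\vh_{S^c}\|_1-\|\mW\vh_S\|_1\le(\delta^2-\rho^2)/(2\alpha)$. Hence
\[
 c_0\|\vh\|_2\le\frac{\delta^2-\rho^2}{2\alpha}+C_0(\rho+\delta)\le\frac{(\delta+C_0\alpha)^2}{2\alpha}.
\]
There are finitely many sets $S$, so one constant $C_1$ serves them all.
\end{proof}

The exceptional fraction does not depend on the depth of the candidate points, on their mutual distances or on the size of $\Gamma$. The constant $C_1$ does depend on $\mA$ and $\mW$.

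\begin{remark}[\bf Triangulations]
Let $z_1,\ldots,z_n\in\R^{k-1}$ be in affinely general position, and apply Theorem \ref{thm:main} to the columns $(1,z_j)$. Since \eqref{eq:nsp} is an open condition, the weights may be taken generic. As heights, they then define a regular triangulation. If $S$ is recoverable, the lowest point of the lifted polytope above the barycenter of $S$ is a convex combination of the lifted points of $S$ and of no others. So $S$ is a face. Thus every such point set has a regular triangulation in which all but a fraction \eqref{eq:rate} of the $s$-element subsets are faces.
\end{remark}

\section{Examples}\label{sec:examples}
We now show that neither exponent in Theorem \ref{thm:main} can be improved, whatever weights are used.

\subsection{Example 1: The number of sources}
\begin{theorem}\label{thm:vander}
Let $2\le s\le k$ and $n\ge32k$, and let $\mA=[j^{i-1}]\in\R^{k\times n}$ be the Vandermonde matrix. Then $\mA$ satisfies Assumption \ref{ass}, and for every weight matrix $\mW$,
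\[
 \fail_s(\mA,\mW)\ge1-\exp\Big(-\frac{s^2}{2048\,k}\Big).
\]
\end{theorem}
\begin{proof}
The first assertion is classical. Split $[n]$ into $M=16k$ consecutive blocks of length $\ell$ or $\ell+1$, where $\ell=\lfloor n/M\rfloor\ge2$. Call the $\mu$th block \emph{resolved} if it contains indices $i_\mu<j_\mu$ such that $\vx^*=\ve_{i_\mu}-\ve_{j_\mu}$ solves Problem I. In that case, linear programming duality gives a polynomial $f$ of degree less than $k$ with
\[
 |f(l)|\le w_l\quad(l\in[n]),\qquad f(i_\mu)=w_{i_\mu},\qquad f(j_\mu)=-w_{j_\mu}.
\]
It has a zero $\zeta\in(i_\mu,j_\mu)$. The polynomial $f_\mu(t)=f(t)(i_\mu-\zeta)/(t-\zeta)$ satisfies $f_\mu(i_\mu)=w_{i_\mu}$. If $l$ lies in block $\nu$ and $|\mu-\nu|\ge2$, then $|f_\mu(l)|\le w_l/(|\mu-\nu|-1)$.

Suppose that $R$ of the blocks with even number are resolved, and form the $R\times R$ matrix $\mathsf{G}=[f_\mu(i_\nu)/w_{i_\nu}]$ from them. It has rank at most $k$ and unit diagonal. Each row has squared norm at most $1+2(1+3^{-2}+5^{-2}+\cdots)<4$. Hence
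\[
 R^2=(\operatorname{tr}\mathsf{G})^2\le\operatorname{rank}(\mathsf{G})\,\|\mathsf{G}\|_F^2\le4kR ,
\]
so $R\le4k$. The same holds for the odd blocks. At least $M/2$ blocks are thus unresolved, and a recoverable set has at most one element in each of them.

Let $X$ be the number of elements which a uniformly random $s$-element set has in a given block. The length $\ell'\ge2$ of the block lies between $n/(2M)$ and $2n/M$, so
\[
 \E\binom X2=\binom s2\frac{\ell'(\ell'-1)}{n(n-1)}\ge\frac{s^2}{32M^2},\qquad
 \E\binom X3\le\frac{s\ell'}{3n}\,\E\binom X2\le\frac1{24}\,\E\binom X2 .
\]
Therefore $\Pr(X\ge2)\ge\E\binom X2-2\,\E\binom X3\ge s^2/(64M^2)$. The counts of the different blocks have a multivariate hypergeometric distribution and are negatively associated \cite{JP}. So the probability that $X\le1$ in all unresolved blocks is at most the product of the individual probabilities. This product is at most $\exp(-s^2/(128M))$.
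\end{proof}

When $n/k$ is bounded and at least $32$, Theorems \ref{thm:main} and \ref{thm:vander} match: for the worst matrix and the best weights, the exceptional fraction is of order $\min\{1,s^2/k\}$.

\begin{remark}[\bf Exceptional supports are unavoidable]
Change the sign of every second column of the Vandermonde matrix, with $k\ge4$ and $n\ge32k$. For any weights, an unresolved block then yields a source $\ve_i+\ve_{i+1}$ which does not solve Problem I, although no other vector with at most two nonzero entries produces the same data. Hence the question in \cite[Remark 4.5]{EN} has a negative answer if all supports are required, even when the weights may be chosen freely.
\end{remark}

\subsection{Example 2: The number of columns}
\begin{theorem}\label{thm:rankone}
Let $d$ be sufficiently large, $k=d(d+1)/2$ and $n=d^{7d}$. There is a matrix $\mA\in\R^{k\times n}$ satisfying Assumption \ref{ass} such that $\fail_2(\mA,\mW)\ge1/5$ for every weight matrix $\mW$.
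\end{theorem}

\noindent Here $k$ is of order $(\log n/\log\log n)^2$. The factor $\log^2(en/k)$ in Theorem \ref{thm:main} can therefore not be replaced by any lower power of the logarithm.

\begin{proof}
Identify $\R^k$ with the symmetric $d\times d$ matrices. Split $\R$ into $d^7$ intervals of equal standard Gaussian measure. This splits $\R^d$ into $n$ boxes of equal measure. Choose a point $\vu_j$ in each box, and let the column $\va_j$ be a generic perturbation of $\vu_j\vu_j^T$ by at most $d^{-2}$ in the nuclear norm. Then Assumption \ref{ass} holds.

Given $\mW$, define the norm $\|\mathsf{Z}\|_*=\min\{\|\mW\vx\|_1:\mA\vx=\mathsf{Z}\}$, and put
\[
 \omega(\vu)=\|\vu\vu^T\|_*,\qquad
 \gamma(\vu,\vv)=\omega(\vu)+\omega(\vv)-\min_\pm\|\vu\vu^T\pm\vv\vv^T\|_*\ge0 .
\]
Scale $\mW$ so that the maximum of $\omega$ on the unit sphere is $1$, attained at $\ve$, say. Then $\|\cdot\|_*$ is dominated by the nuclear norm.

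Let $t^2=1/(150d)$, $\vu_\pm=\vu\pm t\vv$ and $\vv_\pm=\vv\pm t\vu$. We have
\begin{align*}
 \vu_\pm\vu_\pm^T+\vv_\mp\vv_\mp^T&=(1+t^2)(\vu\vu^T+\vv\vv^T),\\
 \vu_\pm\vu_\pm^T-\vv_\pm\vv_\pm^T&=(1-t^2)(\vu\vu^T-\vv\vv^T).
\end{align*}
The first identity bounds $\omega(\vu_+)+\omega(\vu_-)+\omega(\vv_+)+\omega(\vv_-)$ from below, and the second bounds it from above. With $E=\omega(\vu)+\omega(\vv)$, the result is
\[
 2(1+t^2)\big(E-\gamma(\vu,\vv)\big)\le2(1-t^2)E+\gamma(\vu_+,\vv_+)+\gamma(\vu_-,\vv_-).
\]
Consequently,
\begin{equation}\label{eq:three}
 \max\{\gamma(\vu,\vv),\,\gamma(\vu_+,\vv_+),\,\gamma(\vu_-,\vv_-)\}\ge t^2E/2 .
\end{equation}

Now let $\vu$ and $\vv$ be independent standard Gaussian vectors. Choose a linear functional $\phi$ with $|\phi|\le\|\cdot\|_*$ and $\phi(\ve\ve^T)=1$. Given the component of $\vu$ orthogonal to $\ve$, the number $\phi(\vu\vu^T)$ is a monic quadratic polynomial in $\langle\vu,\ve\rangle$. Its modulus is below $1/400$ on a set of length at most $1/5$. Hence $\Pr(E\ge1/400)\ge9/10$.

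The Kullback--Leibler divergence of the law of $(\vu_\pm,\vv_\pm)$ from that of $(\vu,\vv)$ is $d(t^2-\log(1-t^2))\le1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$. So \eqref{eq:three} and a union bound give
\begin{equation}\label{eq:gap}
 \Pr\big(\gamma(\vu,\vv)\ge t^2/800\big)\ge\frac13\Big(\frac9{10}-\frac2{10}\Big)=\frac7{30}.
\end{equation}

Let $i$ and $j$ be the indices of the boxes containing $\vu$ and $\vv$. They are independent and uniformly distributed. We have $\Pr(\|\vu\|_2>d)\le1/d$, and at most $2d^5+2$ of the intervals which meet $[-d,d]$ are longer than $d^{-4}$. Except on an event of probability $5/d$, we thus have $\|\vu\|_2\le d$ and $\|\vu-\vu_i\|_2\le d^{-3}$, and hence $\|\vu\vu^T-\va_i\|_*\le4d^{-2}$. The same holds for $\vv$ and $\va_j$.

If $i\ne j$ and $\{i,j\}$ is recoverable, then $\|\va_i\pm\va_j\|_*=w_i+w_j=\|\va_i\|_*+\|\va_j\|_*$. Outside the exceptional events, this implies $\gamma(\vu,\vv)\le16d^{-2}$, which is less than $t^2/800$ for large $d$. By \eqref{eq:gap},
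\[
 \fail_2(\mA,\mW)\ge\frac7{30}-\frac{10}d-\frac1n\ge\frac15
\]
for large $d$.
\end{proof}

\section{Conclusions}
The single-source theorem of \cite{EN} has a counterpart for many sources, under a hypothesis of the same algebraic kind. If any $k$ columns of the forward matrix are linearly independent, then suitable fixed weights make $\ell^1$-minimization exact on most supports of size up to a small multiple of $\sqrt k/\log(en/k)$. In general one cannot dispense with the exceptional supports, the square root or the logarithm. For the elliptic source problem, $O(s^2\log^2n)$ generically placed sensors on an arbitrarily small analytic part of the boundary suffice for most configurations of $s$ sources and sinks among $n$ candidate positions.

Two questions remain before such weights can be used in practice. The first is whether they can be computed efficiently; our proof does not suggest a polynomial-time algorithm. The second concerns noise. Some amplification is unavoidable for an ill-conditioned matrix, and we do not know whether the weights can be chosen such that the constant in Corollary \ref{cor:pde} is comparable to that of the best possible reconstruction method.

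\end{document}
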